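\documentclass{article}
\usepackage{amsmath, amsfonts, amsthm, amssymb}

\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{lma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}

\title{Wasserstein distances detect the absolute continuity of Bernoulli convolutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\mu_p$ be the self-similar measure with weights $(p,1-p)$ for two increasing contracting similarities of the line with distinct fixed points. For equal ratios and under the open set condition, Fraser bounded the Wasserstein distance $W_2(\mu_p,\mu_q)$ from below by a multiple of $|p-q|$. We allow arbitrary ratios and overlaps and characterise, for every value of the parameters, when a linear lower bound can be improved. If $\mu_p$ is singular, then $W_\rho(\mu_p,\mu_q)/|p-q|\to\infty$ as $q\to p$ for every $\rho>1$. If $\mu_p$ is absolutely continuous, then this quotient is bounded for some $\rho>1$, though not always for $\rho=2$. The main step is to show that the density of every absolutely continuous $\mu_p$ has a finite negative moment, which strengthens a theorem of Mauldin and Simon. For equal ratios and dimension less than one, we improve the lower bound by a power. We also show that Lipschitz dependence on the weights in $W_\rho$, $\rho>1$, fails at every singular self-similar measure on $\R^d$ that is not supported in a hyperplane.
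\end{abstract}

\section{Introduction}

Changing the weights of a self-similar measure redistributes its mass at all scales at once, and the Wasserstein distances $W_\rho$ measure how far that mass has to travel. Fraser \cite{fraser} studied this problem for two similarities of the line with a common ratio $c\leq 1/2$. Normalise the maps to fix $0$ and $1$, and let $\mu_p$ be the measure with weights $(p,1-p)$. Using self-similar couplings and linear test functions, he proved
\begin{equation}\label{fraserbounds}
|p-q| \ = \ W_1(\mu_p,\mu_q) \ \leq \ W_2(\mu_p,\mu_q) \ \leq \ \sqrt{\frac{2c(p-q)^2+(1-c)|p-q|}{1+c}}.
\end{equation}
The two bounds for $W_2$ have different orders as $q\to p$. First on his list of further problems was the overlapping range $c>1/2$, where the $\mu_p$ are biased Bernoulli convolutions. The list continues with unequal ratios, other exponents $\rho$ and higher dimensions.

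In this paper we ask how far the linear lower bound can be improved, with no restriction on the two ratios. The answer is that it has the correct order for some $\rho>1$ \emph{if and only if $\mu_p$ is absolutely continuous}. There is no exceptional set of parameters and no arithmetic hypothesis. The harder direction starts from the qualitative assumption that a density exists and ends with a quantitative transport estimate. It rests on the fact, proved here, that such a density always has an integrable negative power. We also give a power improvement of the lower bound when the ratios are equal and the dimension is less than one, extend the singular case to $\R^d$, and construct examples showing that `some $\rho>1$' cannot be replaced by `$\rho=2$'.

\subsection{The Wasserstein metric and iterated function systems}

For compactly supported probability measures $\mu,\nu$ on $\R^d$ and $\rho\in[1,\infty)$, let
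\[
W_\rho(\mu,\nu) \ = \ \min_{\gamma}\bigg(\int |x-y|^\rho \dd\gamma(x,y)\bigg)^{1/\rho},
\]
where $\gamma$ runs over the couplings of $\mu$ and $\nu$. This is non-decreasing in $\rho$. For $\rho>1$ we write $\rho'=\rho/(\rho-1)$.

An \emph{iterated function system} (IFS) will be a finite family of maps $S_i(x)=c_iO_ix+t_i$, $1\leq i\leq N$, of $\R^d$, with $c_i\in(0,1)$ and $O_i$ orthogonal. We write $\bar c=\max_i c_i$, $K$ for the attractor, and $S\nu=\nu\circ S^{-1}$. Probability vectors are assumed to have positive entries. Each such vector $\bp$ determines a unique probability measure with
\[
\mu_\bp \ = \ \sum_i p_i\,S_i\mu_\bp,
\]
and this \emph{self-similar measure} has support $K$.

Fraser's formula for $W_1$ was extended to other non-overlapping systems by Cipriano and Pollicott \cite{CP} and Cipriano \cite{cipriano}, and Cipriano and Jurga \cite{CJ} gave a fast approximation scheme. Kloeckner \cite{kloeckner} used contraction in $W_\rho$ to bound the effect of perturbing a general system. In particular, he showed that unbiased Bernoulli convolutions are locally Lipschitz functions of the \emph{ratio} in every $W_\rho$, whether or not they are singular. Changing the \emph{weights} is different. Giulietti, Kloeckner, Lopes and Marcon \cite[Section 6.2]{GKLM} showed that Gibbs measures on the circle are far from depending smoothly on their potentials in $W_2$, and the singular half of our main theorem is in the same spirit as their result.

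\subsection{The two-map family and its densities}

Our main object is the IFS
\begin{equation}\label{family}
S_1(x)=c_1x, \qquad S_2(x)=c_2x+1-c_2, \qquad c_1,c_2\in(0,1).
\end{equation}
For $p\in(0,1)$, the symbol $\mu_p$ always denotes its self-similar measure with weights $(p,1-p)$. Any two increasing contracting similarities of the line with distinct fixed points take this form after an affine change of coordinates, which multiplies all distances by one constant.

The first distance is insensitive to overlaps. Both maps are increasing and $S_1<S_2$ on $[0,1]$. Hence choosing the maps for $\mu_p$ and for $\mu_q$ with the same uniform random variables gives a coupling under which $x-y$ has constant sign (compare the ordering argument in \cite{cipriano}). Thus $W_1$ is the distance between the means:
\begin{equation}\label{W1}
W_1(\mu_p,\mu_q) \ = \ \frac{(1-c_1)(1-c_2)\,|p-q|}{\big(1-pc_1-(1-p)c_2\big)\big(1-qc_1-(1-q)c_2\big)}.
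\end{equation}
For $c_1=c_2=c$ this equals $|p-q|$, so the drop for $c>1/2$ conjectured in \cite[Section 4]{fraser} does not occur. In all cases (\ref{W1}) gives a linear lower bound for every $W_\rho$.

A self-similar measure is either singular or absolutely continuous, and in the second case its density is positive Lebesgue almost everywhere on $K$. The positivity is due to Mauldin and Simon \cite{MS} for Bernoulli convolutions; see \cite[Section 3]{PSS} for both statements in general. We use these two facts freely. For $c_1=c_2=c\in(1/2,1)$ and $p=1/2$, the measure is absolutely continuous for almost every $c$ \cite{solomyak}, but has dimension less than one when $1/c$ is a Pisot number \cite{garsia}. A recent preprint \cite{openai} gives an arithmetic criterion for singularity in this unbiased case. Our criterion is metric, and we do not use it to decide any new parameter.

The closest result to ours on densities is due to Kittle and Kogler \cite{KK}, who proved that every absolutely continuous self-similar measure has a density in $L^{1+s}$ for some $s>0$. They verify a weak $A_\infty$ condition, which controls the set where the density is large. We need to control the set where it is small. A weak $A_\infty$ condition does not do this, since it allows a density to vanish on an interval.

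\section{Results}

\subsection{Sharpness of the linear lower bound}

Our main result is the following dichotomy.

\begin{thm}\label{main}
Let $c_1,c_2,p\in(0,1)$.
\begin{itemize}
\item[(1)] If $\mu_p$ is singular, then for every $\rho>1$
\[
\lim_{q\to p}\ \frac{W_\rho(\mu_p,\mu_q)}{|p-q|} \ = \ \infty.
\]
\item[(2)] If $\mu_p$ is absolutely continuous, then there are $\rho>1$ and $C<\infty$, depending on $c_1,c_2,p$, such that
\[
W_\rho(\mu_p,\mu_q) \ \leq \ C\,|p-q| \qquad\text{for all } q\in(0,1).
\]
\end{itemize}
\end{thm}

Nothing is assumed about the regularity of $\mu_q$. In Section \ref{mainproof} we deduce the theorem from the next two results. The first treats a fixed exponent.

\begin{prop}\label{criterion}
Let $c_1,c_2,p\in(0,1)$ and $\rho>1$. If $\mu_p$ has a density $f$ and $f^{1-\rho}$ is locally integrable on $(0,1)$, then $W_\rho(\mu_p,\mu_q)/|p-q|$ is bounded over all $q\neq p$. Otherwise this quotient tends to infinity as $q\to p$.
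\end{prop}

The proof is in Section \ref{criterionproof}. The second result, proved in Section \ref{negativeproof}, is the main step.

\begin{thm}\label{negative}
Let $\mu$ be an absolutely continuous self-similar measure on $\R$ with density $f$. Suppose that either
\begin{itemize}
\item[(1)] $\mu=\mu_p$ for some $c_1,c_2,p\in(0,1)$, or
\item[(2)] $\mu$ is generated by any finite number of increasing similarities with attractor $[0,1]$, and
\begin{equation}\label{thin}
\liminf_{\eta\to0^+}\ \frac{\mu([0,\eta])}{\eta} \ = \ 0.
\end{equation}
\end{itemize}
Then there is $s>0$ such that $\int_0^1 f(x)^{-s}\dd x<\infty$.
\end{thm}

Write $|E|$ for the Lebesgue measure of $E$. By H\"older's inequality, Theorem \ref{negative} gives $\mu(E)\geq C^{-1}|E|^{1+1/s}$ for all Borel sets $E\subseteq[0,1]$. The theorem of Mauldin and Simon says that $\mu(E)>0$ when $|E|>0$.

\subsection{Power lower bounds and higher dimensions}

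When the dimension is less than one, the divergence in Theorem \ref{main} (1) has a polynomial rate.

\begin{thm}\label{power}
Let $c_1=c_2=c\in(0,1)$ and suppose that $\dim_{\mathrm H}\mu_p<1$. There are $\theta,C>0$, depending only on $c$ and $p$, such that for all $\rho>1$ and $q\in(0,1)$
\[
W_\rho(\mu_p,\mu_q) \ \geq \ C^{-1}\,|p-q|^{1/(1+\theta/\rho')}.
\]
\end{thm}

This is proved in Section \ref{powerproof}. It applies, for example, to unbiased Bernoulli convolutions with $1/c$ a Pisot number.

For a general IFS the weights can be moved in any direction in $H=\{\ba\in\R^N:\sum_ia_i=0\}$. The next theorem allows arbitrary ratios, rotations and overlaps.

\begin{thm}\label{higher}
Let $\mu_\bp$ be a singular self-similar measure on $\R^d$ whose support is not contained in an affine hyperplane. There is a proper linear subspace $L$ of $H$ such that, for all $\ba\in H\setminus L$ and all $\rho>1$,
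\[
\lim_{\eps\to0}\ \frac{W_\rho(\mu_\bp,\mu_{\bp+\eps\ba})}{|\eps|} \ = \ \infty.
\]
\end{thm}

The proof, in Section \ref{higherproof}, uses a theorem of De Philippis and Rindler \cite{DPR}. These results can be restated as functional inequalities by means of the following proposition, proved in Section \ref{poincareproof}.

\begin{prop}\label{poincare}
Let $\mu=\mu_\bp$ be a self-similar measure on $\R^d$ and let $\rho>1$. Then $W_\rho(\mu_\bp,\mu_\bq)/|\bp-\bq|$ is bounded over all probability vectors $\bq\neq\bp$ if and only if there is $C<\infty$ such that
\begin{equation}\label{PI}
\Big\|\phi-\int\phi\dd\mu\Big\|_{L^{\rho'}(\mu)} \ \leq \ C\,\|\nabla\phi\|_{L^{\rho'}(\mu)} \qquad\text{for all }\phi\in C^1(\R^d).
\end{equation}
\end{prop}

\begin{cor}\label{PIcor}
A self-similar measure on $\R^d$ that is not supported in a hyperplane and satisfies the Poincar\'e inequality (\ref{PI}) for some $\rho'\in(1,\infty)$ is absolutely continuous. For the measures $\mu_p$ the converse also holds.
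\end{cor}

\begin{proof}
Combine Proposition \ref{poincare} with Theorem \ref{higher} and Theorem \ref{main} (2), respectively.
\end{proof}

Absolute continuity is known for doubling measures on the line that satisfy a scale-invariant Poincar\'e inequality on every interval \cite{BBK}. In Corollary \ref{PIcor} there is a single global inequality and no doubling assumption.

\subsection{The second distance and examples}

We return to $W_2$ and to $c_1=c_2=c$. If $c<1/2$, every coupling carries mass at least $|p-q|$ across the gap $(c,1-c)$. So $W_2(\mu_p,\mu_q)\geq(1-2c)|p-q|^{1/2}$, and the upper bound in (\ref{fraserbounds}) has the correct order. With overlaps, sharpness of the lower bound lies between two absolute continuity statements. We display the ratio by writing $\mu_p^c$.

\begin{cor}\label{sandwich}
For $c,p\in(0,1)$, each of the following statements implies the next.
\begin{itemize}
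\item[(1)] $\mu_p^{c^2}$ is absolutely continuous.
\item[(2)] $W_2(\mu_p^c,\mu_q^c)=O(|p-q|)$ as $q\to p$.
\item[(3)] $\mu_p^c$ is absolutely continuous.
\end{itemize}
\end{cor}

\begin{proof}
Separating odd and even digits shows that $\mu_p^c$ is the law of $(Y+cY')/(1+c)$, where $Y,Y'$ are independent with law $\mu_p^{c^2}$. Under (1) its density is therefore $f_1*f_2$, with $f_1$ and $f_2$ positive almost everywhere on $[0,\frac1{1+c}]$ and $[0,\frac c{1+c}]$. This dominates $\min\{f_1,1\}*\min\{f_2,1\}$, which is continuous and positive on $(0,1)$. Both implications now follow from Proposition \ref{criterion}.
\end{proof}

The second implication cannot be reversed, so Theorem \ref{main} (2) is false with $\rho=2$.

\begin{prop}\label{example}
For almost every $c\in[0.54,\,0.543]$, the measure $\mu^c_{1/3}$ is absolutely continuous and yet
\[
\lim_{q\to1/3}\ \frac{W_2(\mu^c_{1/3},\mu^c_q)}{|q-1/3|} \ = \ \infty.
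\]
\end{prop}

The proof is in Section \ref{exampleproof}.

\section{Proofs}

For a word $w=i_1\dots i_n$, write $S_w=S_{i_1}\circ\dots\circ S_{i_n}$, and let $c_w$, $p_w$, $O_w$ be the corresponding products. On the line we call $I_w=S_w([0,1])$ a cylinder. For an infinite word $\omega$, let $\omega|n$ be its prefix of length $n$ and let $X(\omega)=\lim_n S_{\omega|n}(0)$. When the letters of $\omega$ are independent with law $\bp$, the point $X$ has law $\mu_\bp$. Note that $p_wS_w\mu_\bp\leq\mu_\bp$ for every $w$.

\subsection{A lemma on velocity fields}

Fix an IFS on $\R^d$, a probability vector $\bp$ and $\ba\in H$. Put
\[
\mu=\mu_\bp, \qquad \sigma=\sum_i a_i\,S_i\mu.
\]
We call $v\in L^1(\mu;\R^d)$ a \emph{velocity} for $\sigma$ if
\[
\int\phi\dd\sigma \ = \ \int\nabla\phi\cdot v\dd\mu \qquad\text{for all }\phi\in C^1(\R^d).
\]
The lemma below turns a question about two self-similar measures into a question about one. Its ingredients are standard. Part (1) uses the contraction property as in \cite{kloeckner}, and part (3) follows Peyre's comparison of $W_2$ with a negative Sobolev norm \cite{peyre}.

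\begin{lma}\label{velocity}
Let $\rho>1$, and consider those $\eps$ for which $\bp+\eps\ba$ is a probability vector.
\begin{itemize}
\item[(1)] $(1-\bar c)\,W_\rho(\mu,\mu_{\bp+\eps\ba})\leq W_\rho(\mu,\mu+\eps\sigma)\leq 2\,W_\rho(\mu,\mu_{\bp+\eps\ba})$.
\item[(2)] If $\liminf_{\eps\to0}W_\rho(\mu,\mu_{\bp+\eps\ba})/|\eps|<\infty$, then $\sigma$ has a velocity in $L^\rho(\mu)$.
\item[(3)] If $\sigma$ has a velocity $v\in L^\rho(\mu)$, then
\[
W_\rho(\mu,\mu_{\bp+\eps\ba}) \ \leq \ \frac{\rho}{1-\bar c}\,\|v\|_{L^\rho(\mu)}\,|\eps|.
\]
\end{itemize}
\end{lma}

\begin{proof}
(1) Let $\bq=\bp+\eps\ba$ and $T\nu=\sum_iq_iS_i\nu$. If $\gamma$ couples $\nu$ and $\nu'$, then $\sum_iq_i(S_i\times S_i)\gamma$ couples $T\nu$ and $T\nu'$. So $T$ contracts $W_\rho$ by the factor $\bar c$. Since $T\mu=\mu+\eps\sigma$ and $T\mu_\bq=\mu_\bq$, we get
\[
W_\rho(\mu+\eps\sigma,\mu_\bq) \ \leq \ \bar c\,W_\rho(\mu,\mu_\bq).
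\]
Both bounds follow from the triangle inequality.

(2) By (1) there are $M<\infty$, non-zero $\eps_n\to0$ and couplings $\gamma_n$ of $\mu$ and $\mu+\eps_n\sigma$ with $\|x-y\|_{L^\rho(\gamma_n)}\leq M|\eps_n|$. They are supported in $K\times K$ and converge weakly to the image of $\mu$ on the diagonal. Given $\phi\in C^1(\R^d)$, let $G(x,y)$ be the maximum of $|\nabla\phi|$ on the segment from $x$ to $y$. Then $G$ is continuous and
\[
|\eps_n|\,\Big|\int\phi\dd\sigma\Big| \ \leq \ \int|x-y|\,G(x,y)\dd\gamma_n \ \leq \ M|\eps_n|\,\|G\|_{L^{\rho'}(\gamma_n)}.
\]
In the limit, $|\int\phi\dd\sigma|\leq M\|\nabla\phi\|_{L^{\rho'}(\mu)}$. Thus $\nabla\phi\mapsto\int\phi\dd\sigma$ is a well defined bounded functional on a subspace of $L^{\rho'}(\mu;\R^d)$. The Hahn--Banach theorem provides a velocity of $L^\rho(\mu)$ norm at most $M$.

(3) We use the Benamou--Brenier inequality \cite[Theorem 8.3.1]{AGS}: if a weakly continuous curve $(\nu_t)_{t\in[0,1]}$ of probability measures on a compact subset of $\R^d$ solves $\partial_t\nu_t+\operatorname{div}(v_t\nu_t)=0$ in the sense of distributions, then
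\[
W_\rho(\nu_0,\nu_1) \ \leq \ \int_0^1\|v_t\|_{L^\rho(\nu_t)}\dd t.
\]
Take $\nu_t=\mu+t\eps\sigma$. As $\sigma\ll\mu$ and $\nu_1\geq0$, we have $\nu_t=u_t\mu$ with $u_t\geq1-t$. The equation holds with $v_t=\eps v/u_t$, and
\[
\|v_t\|_{L^\rho(\nu_t)} \ \leq \ |\eps|\,(1-t)^{1/\rho-1}\,\|v\|_{L^\rho(\mu)}.
\]
Integrate over $t$ and apply (1).
\end{proof}

\subsection{Proof of Proposition \ref{criterion}}\label{criterionproof}

Let $\mu=\mu_p$, $\ba=(1,-1)$ and $\eps=q-p$, so that $\sigma=S_1\mu-S_2\mu$. For $x\in[0,1]$ put
\[
h(x) \ = \ \mu\big(\{y: S_1(y)\leq x\leq S_2(y)\}\big) \ = \ \mu\big([S_2^{-1}(x),S_1^{-1}(x)]\big).
\]
Since $S_1<S_2$ on $[0,1]$, Fubini's theorem gives, for every Lipschitz function $\phi$ on $[0,1]$,
\begin{equation}\label{flux}
\int\phi\dd\sigma \ = \ -\int\!\!\int_{S_1(y)}^{S_2(y)}\phi'(x)\dd x\dd\mu(y) \ = \ -\int_0^1\phi'(x)h(x)\dd x.
\end{equation}
Taking $\phi(x)=x$ shows that $\int_0^1h>0$. By (\ref{flux}), $v$ is a velocity for $\sigma$ exactly when $v\mu=-h\dd x$ as measures. This is impossible if $\mu$ is singular, and then Lemma \ref{velocity} (2) gives the required divergence.

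Suppose that $\mu$ has a density $f$. Then $c_1+c_2\geq1$, since otherwise $K$ is a null set. So $K=[0,1]$ and $f>0$ almost everywhere there. The unique velocity is $v=-h/f$, and
\[
\|v\|_{L^\rho(\mu)}^\rho \ = \ \int_0^1h^\rho f^{1-\rho}\dd x.
\]
By Lemma \ref{velocity}, it remains to show that this integral is finite if and only if $f^{1-\rho}$ is locally integrable on $(0,1)$.

The function $h$ is continuous and at most $1$. It is positive on $(0,1)$, because $S_2^{-1}(x)<x<S_1^{-1}(x)$ there. So we need only check that local integrability implies convergence at the end points. Put $b=1-c_2$. The measure $S_2\mu$ gives no mass to $[0,b]$, and so for $0<x\leq b$
\begin{equation}\label{scaling}
\mu([0,c_1x])=p\,\mu([0,x]) \qquad\text{and}\qquad h(x)=\mu([0,x])/p.
\end{equation}
Hence $h(c_1x)=ph(x)$ and $f(c_1x)=(p/c_1)f(x)$ for almost every such $x$. The integrals of $h^\rho f^{1-\rho}$ over the intervals $[c_1^{k+1}b,c_1^kb]$, $k\geq0$, therefore form a geometric progression with ratio $pc_1^\rho<1$. The end point $1$ is symmetric. \hfill\qed

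\subsection{Proof of Theorem \ref{negative}}\label{negativeproof}

We first reduce case (1) to case (2). If $\mu_p$ is absolutely continuous, then $c_1+c_2\geq1$ and $K=[0,1]$. If $(p,1-p)=(c_1,c_2)$, then $\mu_p$ is Lebesgue measure and there is nothing to prove. Otherwise $p<c_1$ or $1-p<c_2$, and after reflecting in $1/2$ we may assume that $p<c_1$. By (\ref{scaling}) we have $\mu([0,c_1^kb])\leq p^k$, which gives (\ref{thin}).

Assume now that we are in case (2), with weights $\bp$. The plan is to cover the set where $f$ is small by intervals of small total length, on each of which $f$ dominates a fixed multiple of an average of rescaled copies of itself. This will give a recursive bound for
\[
A(t) \ = \ \int_0^1\Big(1-\frac{f(x)}t\Big)_+\dd x \qquad (t>0).
\]

Let $c_*=\min_ic_i$ and $p_*=\min_ip_i$. For $n\geq0$, let $\mathcal W_n$ be the set of words $w$ such that $c_w\leq2^{-n}$ and no proper prefix of $w$ has this property. Thus $\mathcal W_0$ consists of the empty word, $c_*2^{-n}<c_w\leq2^{-n}$ for $w\in\mathcal W_n$, and
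\begin{equation}\label{cutset}
\mu \ = \ \sum_{w\in\mathcal W_n}p_w\,S_w\mu.
\end{equation}
Define
\[
g_n(x) \ = \ 2^n\sum_{w\in\mathcal W_n:\ x\in I_w}p_w \qquad (x\in[0,1]).
\]
For unbiased Bernoulli convolutions these functions are, up to normalisation, the counts of prefixes of $\beta$-expansions that Kempton \cite{kempton} related to absolute continuity.

We have $g_0=1$. Choose $m$ with $\bar c^{\,m}\leq1/2$ and put $\kappa=p_*^m$. Each cylinder $I_u$ is the union of the cylinders $I_{ui}$. So each $w\in\mathcal W_n$ with $x\in I_w$ extends, by at most $m$ letters, to some $w'\in\mathcal W_{n+1}$ with $x\in I_{w'}$. Different words have different extensions, and hence
\begin{equation}\label{slow}
g_{n+1}(x) \ \geq \ \kappa\,g_n(x) \qquad\text{for all }x\in[0,1].
\end{equation}
Also (\ref{cutset}) gives $g_n(x)\leq2^n\mu([x-2^{-n},x+2^{-n}])$, so
\begin{equation}\label{upper}
\limsup_{n\to\infty}g_n(x) \ \leq \ 2f(x) \qquad\text{for almost every }x.
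\end{equation}

We need a lower bound for $g_n$ at \emph{every} point of the $2^{-n}$-neighbourhood of a typical point. This is the only place where (\ref{thin}) is used. Put
\[
g_n^*(x)=\inf\big\{g_n(y): y\in[0,1],\ |y-x|\leq2^{-n}\big\}, \qquad g^*(x)=\inf_{n\geq0}g_n^*(x).
\]
Each $g_n^*$ is a step function, so $g^*$ is measurable.

\begin{lma}\label{covered}
We have $g^*(x)>0$ for almost every $x\in[0,1]$.
\end{lma}

\begin{proof}
By (\ref{thin}) we may fix $\eta\in(0,1)$ with $\mu([0,\eta/c_*])\leq\eta/4$. Let $r=2^{-n}$, $y\in[0,1]$ and $J=[y,y+\eta r]$. We estimate $\mu(J)$ using (\ref{cutset}).

The words with $y\in I_w$ contribute at most $rg_n(y)$. If $I_w$ meets $J$ but does not contain $y$, then its left end point lies in $J$. For such a word,
\[
S_w\mu(J)\leq\mu([0,\eta/c_*])\leq\eta/4 \qquad\text{and}\qquad I_w\subseteq[y,y+2r].
\]
The inclusion shows that these words have total weight at most $\mu([y,y+2r])$. Therefore
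\[
r\,g_n(y) \ \geq \ \mu([y,y+\eta r])-\frac\eta4\,\mu([y,y+2r]).
\]
Suppose that the distribution function of $\mu$ is differentiable at $x$ with derivative $f(x)>0$, as it is for almost every $x\in[0,1]$. Then the right hand side equals $\eta rf(x)/2+o(r)$, uniformly over $|y-x|\leq r$. Thus $\liminf_ng_n^*(x)\geq\eta f(x)/2>0$. Since $g_n^*\geq\kappa^n>0$ for each $n$ by (\ref{slow}), the lemma follows.
\end{proof}

The next lemma converts a lower bound for $g_n$ into information about $f$. It is essential that the constant $M=2\lceil1/c_*\rceil$ does not depend on $\delta$.

\begin{lma}\label{local}
Let $Q\subseteq[0,1]$ be a closed interval of length $2^{-n}$ on which $g_n\geq2\delta>0$. Then, for all $t>0$,
\[
\int_Q\Big(1-\frac{f(x)}t\Big)_+\dd x \ \leq \ M\,|Q|\,A(t/\delta).
\]
\end{lma}

\begin{proof}
Cut $Q$ into $\lceil1/c_*\rceil$ closed intervals of length at most $c_*2^{-n}$, and let $[y,z]$ be one of them. A cylinder $I_w$ with $w\in\mathcal W_n$ is longer than $[y,z]$. So if it contains a point $x\in[y,z]$, then it contains $[y,x]$ or $[x,z]$. It follows that the two sets
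\[
\Big\{x\in[y,z]:\sum_{w\in\mathcal W_n:\ I_w\supseteq[y,x]}p_w\geq\delta2^{-n}\Big\}, \qquad
\Big\{x\in[y,z]:\sum_{w\in\mathcal W_n:\ I_w\supseteq[x,z]}p_w\geq\delta2^{-n}\Big\}
\]
cover $[y,z]$. The cylinders are closed and finite in number, so each of these sets is empty or a closed interval, containing $y$ in the first case and $z$ in the second. We have therefore covered $Q$ by at most $M$ intervals $J$, for each of which the family $\mathcal V=\{w\in\mathcal W_n: I_w\supseteq J\}$ has total weight at least $\delta2^{-n}$.

Fix such a $J$ and let $\pi_w=p_w/\sum_{u\in\mathcal V}p_u$ for $w\in\mathcal V$. Then $\sum_{w\in\mathcal V}\pi_w=1$ and $p_w/c_w\geq\delta\pi_w$. By (\ref{cutset}), for almost every $x$,
\[
f(x) \ \geq \ \sum_{w\in\mathcal V}\frac{p_w}{c_w}\,f(S_w^{-1}x) \ \geq \ \sum_{w\in\mathcal V}\pi_w\,\delta f(S_w^{-1}x).
\]
The function $u\mapsto(1-u/t)_+$ is convex and non-increasing, and $J\subseteq I_w$ for all $w\in\mathcal V$. Hence
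\[
\int_J\Big(1-\frac{f(x)}t\Big)_+\dd x \ \leq \ \sum_{w\in\mathcal V}\pi_w\int_{I_w}\Big(1-\frac{\delta f(S_w^{-1}x)}t\Big)_+\dd x \ = \ \sum_{w\in\mathcal V}\pi_wc_w\,A(t/\delta).
\]
This is at most $|Q|A(t/\delta)$, and summing over $J$ proves the lemma.
\end{proof}

We finish with a stopping time argument of Calder\'on--Zygmund type. By Lemma \ref{covered} there is $\lambda\in(0,1)$ with
\[
\big|\{x\in[0,1]: g^*(x)<\lambda\}\big| \ \leq \ \frac1{2M}.
\]
Put $\delta=\kappa\lambda/2$. Call a closed dyadic interval $Q\subseteq[0,1]$ of length $2^{-n}$ \emph{bad} if $g_n<\lambda$ somewhere on $Q$, and let $\mathcal Q$ be the family of maximal bad intervals. It has three properties.
\begin{itemize}
\item[(i)] Its members have disjoint interiors and lie in $\{g^*<\lambda\}$. So their total length is at most $1/(2M)$.
\item[(ii)] Since $[0,1]$ is not bad, each $Q\in\mathcal Q$ has a dyadic parent, and this parent is not bad. If $|Q|=2^{-n}$, then (\ref{slow}) gives $g_n\geq\kappa\lambda=2\delta$ on $Q$.
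\item[(iii)] If $x\in[0,1]$ lies in no member of $\mathcal Q$, then $g_n(x)\geq\lambda$ for all $n$. By (\ref{upper}), $f(x)\geq\lambda/2\geq\delta$ for almost every such $x$.
\end{itemize}
For $0<t\leq\delta$, these properties and Lemma \ref{local} give
\[
A(t) \ = \ \sum_{Q\in\mathcal Q}\int_Q\Big(1-\frac{f(x)}t\Big)_+\dd x \ \leq \ M\,A(t/\delta)\sum_{Q\in\mathcal Q}|Q| \ \leq \ \frac12\,A(t/\delta).
\]
As $A(1)\leq1$, we obtain $A(\delta^k)\leq2^{-k}$ for all $k\geq0$. Consequently
\[
\big|\{x\in[0,1]: f(x)\leq\delta^k/2\}\big| \ \leq \ 2A(\delta^k) \ \leq \ 2^{1-k},
\]
and $f^{-s}$ is integrable on $[0,1]$ whenever $0<s<\log2/\log(1/\delta)$. \hfill\qed

\subsection{Proof of Theorem \ref{main}}\label{mainproof}

Part (1) is contained in Proposition \ref{criterion}. For part (2), take $s>0$ from Theorem \ref{negative} and apply Proposition \ref{criterion} with $\rho=1+s$. \hfill\qed

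\subsection{Proof of Theorem \ref{power}}\label{powerproof}

Let $\mu=\mu_p$, and write $U^r$ for the closed $r$-neighbourhood of a set $U$. We first show that there are $\tau,r_0\in(0,1)$ such that for each $r\in(0,r_0)$ some closed set $U$ satisfies
\begin{equation}\label{concentrated}
\mu(\R\setminus U)\leq r^\tau \qquad\text{and}\qquad |U^r|\leq r^\tau.
\end{equation}
The argument is the blowing-up method of information theory.

Fix $\beta\in(\dim_{\mathrm H}\mu,1)$. By exact dimensionality \cite{FH}, the local dimension of $\mu$ exists and equals $\dim_{\mathrm H}\mu$ at $\mu$-almost every point. So for all large $n$ the set
\[
G_n=\{x:\mu(B(x,c^n))\geq c^{\beta n}\}
\]
has $\mu$-measure at least $1/2$. Let $\mathcal A$ be the set of $w\in\{1,2\}^n$ for which $I_w$ meets $G_n$. Then $\mathcal A$ has probability at least $1/2$ for the weights $p_w$. A $2c^n$-separated subset of $G_n$ has at most $c^{-\beta n}$ points, so $\bigcup_{w\in\mathcal A}I_w$ is covered by $O(c^{-\beta n})$ intervals of length $c^n$.

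Fix $\delta>0$ so small that $\sum_{j\leq\delta n}\binom nj2^j\leq c^{-(1-\beta)n/2}$ for all large $n$. Let $D(w)$ be the Hamming distance from $w\in\{1,2\}^n$ to $\mathcal A$, and let $U$ be the union of the $I_w$ with $D(w)\leq\delta n$. Changing one letter changes $D$ by at most $1$, so McDiarmid's inequality \cite{mcdiarmid} gives
\[
\mathbb P\big(|D-\mathbb ED|\geq\delta n/2\big) \ \leq \ 2e^{-\delta^2n/2}.
\]
Since $\mathbb P(D=0)\geq1/2$, we have $\mathbb ED<\delta n/2$ for large $n$. Hence
\[
\mu(\R\setminus U) \ \leq \ \mathbb P(D>\delta n) \ \leq \ 2e^{-\delta^2n/2}.
\]
On the other hand, changing the $k$th letter of $w$ translates $I_w$ by $\pm(1-c)c^{k-1}$. So $U$ is covered by at most $\sum_{j\leq\delta n}\binom nj2^j$ translates of $\bigcup_{w\in\mathcal A}I_w$, which gives $|U^{c^n}|=O(c^{(1-\beta)n/2})$. Choosing $n$ with $c^{n+1}<r\leq c^n$ proves (\ref{concentrated}).

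Now let $\sigma$, $h$ and $\eps=q-p\neq0$ be as in Section \ref{criterionproof}. Decrease $r_0$ so that $r_0^\tau\leq\frac12\int_0^1h$. Put $W=W_\rho(\mu,\mu+\eps\sigma)\in(0,1]$ and $r=W^{1/2}$, and suppose first that $r<r_0$. Take $U$ as in (\ref{concentrated}) and set
\[
E=[0,1]\setminus U^r, \qquad \phi(x)=|E\cap[0,x]|.
\]
The function $\phi$ is $1$-Lipschitz, and $\phi(x)=\phi(y)$ whenever $x\in U$ and $|x-y|\leq r$. Since $h\leq1$, we have $\int_Eh\geq\frac12\int_0^1h$. If $\gamma$ is an optimal coupling of $\mu$ and $\mu+\eps\sigma$, then (\ref{flux}) and H\"older's inequality give
\begin{align*}
\frac{|\eps|}2\int_0^1h \ \leq \ \int|\phi(x)-\phi(y)|\dd\gamma
\ &\leq \ \int_{x\notin U}|x-y|\dd\gamma+\int_{|x-y|>r}|x-y|\dd\gamma\\
&\leq \ Wr^{\tau/\rho'}+W^\rho r^{1-\rho} \ \leq \ 2\,W^{1+\tau/(2\rho')}.
\end{align*}
The last step uses $\rho-1\geq\tau/\rho'$. If instead $r\geq r_0$, then $|\eps|\leq1\leq r_0^{-4}W^{1+\tau/(2\rho')}$. Finally, $W\leq2W_\rho(\mu_p,\mu_q)$ by Lemma \ref{velocity} (1), and the theorem follows with $\theta=\tau/2$. \hfill\qed

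\subsection{Proof of Theorem \ref{higher}}\label{higherproof}

Let $\mu=\mu_\bp$, and let $\mathcal N$ be the set of $v\in L^1(\mu;\R^d)$ for which the distribution $\operatorname{div}(v\mu)$ is a finite signed measure. Every velocity belongs to $\mathcal N$. Choose Borel fields $v_1,v_2,\dots$ that are dense in $\mathcal N$ for the $L^1(\mu)$ norm, and put
\[
V(x) \ = \ \operatorname{span}\{v_k(x):k\geq1\}.
\]
This is a version of the decomposability bundle of Alberti and Marchese \cite{AM}. Passing to almost everywhere convergent subsequences shows that each $v\in\mathcal N$ satisfies $v(x)\in V(x)$ for $\mu$-almost every $x$. The orthogonal projection $P(x)$ onto $V(x)$ is a Borel function of $x$, by the Gram--Schmidt process.

We claim that $V$ is almost everywhere constant. Let $u_i$ be the density of $S_i\mu$ with respect to $\mu$. For $v\in\mathcal N$, the field $\tilde v(x)=u_i(x)\,O_iv(S_i^{-1}x)$ is $\mu$-integrable and satisfies
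\[
\int\nabla\phi\cdot\tilde v\dd\mu \ = \ c_i^{-1}\int\nabla(\phi\circ S_i)\cdot v\dd\mu
\]
for all test functions $\phi$. So $\tilde v\in\mathcal N$. Since $S_i\mu\ll\mu$ and $u_i>0$ almost everywhere for $S_i\mu$, it follows that $O_iV(y)\subseteq V(S_iy)$ for $\mu$-almost every $y$. But
\[
\sum_ip_i\int\dim V(S_iy)\dd\mu(y) \ = \ \int\dim V(y)\dd\mu(y),
\]
so these inclusions are equalities almost everywhere. By iteration,
\[
P(S_wy) \ = \ O_wP(y)O_w^{-1}
\]
for every word $w$ and $\mu$-almost every $y$.

Let $\omega$ have independent letters with law $\bp$, and put $\bar P=\int P\dd\mu$. We have $X=S_{\omega|n}(Y_n)$, where $Y_n$ has law $\mu$ and is independent of $\omega|n$. Conjugation by an orthogonal matrix preserves the operator norm, so
\[
\mathbb E\,\big\|P(X)-\mathbb E\big(P(X)\,\big|\,\omega_1,\dots,\omega_n\big)\big\| \ = \ \mathbb E\,\big\|O_{\omega|n}\big(P(Y_n)-\bar P\big)O_{\omega|n}^{-1}\big\| \ = \ \int\|P-\bar P\|\dd\mu.
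\]
The left hand side tends to $0$ by martingale convergence, and the right hand side does not depend on $n$. Thus $V$ equals a fixed subspace $V_0$ almost everywhere, and $O_iV_0=V_0$ for all $i$.

De Philippis and Rindler \cite[Corollary 1.13]{DPR} proved the following: if $T$ is a finite $d\times d$ matrix-valued measure on $\R^d$ whose row-wise divergence is a finite measure, then $\mathrm dT/\mathrm d|T|$ has rank at most $d-1$ almost everywhere for the singular part of $|T|$. Apply this to the measure with rows $v_{k_1}\mu,\dots,v_{k_d}\mu$. As $\mu$ is singular, any $d$ of the fields $v_k$ are linearly dependent at $\mu$-almost every point. Hence $V_0\neq\R^d$.

Let $z$ be the barycentre of $\mu$ and define
\[
L \ = \ \Big\{\ba\in H:\ \sum_ia_iS_i(z)\in V_0\Big\}.
\]
Suppose that the conclusion of the theorem fails for some $\ba\in H$ and $\rho>1$. By Lemma \ref{velocity} (2), $\sum_ia_iS_i\mu$ has a velocity $v$. Testing with the coordinate functions gives $\sum_ia_iS_i(z)=\int v\dd\mu\in V_0$, so $\ba\in L$.

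It remains to show that $L\neq H$. Otherwise we may take $\ba=\mathbf e_i-\bp$, where $\mathbf e_i$ is the $i$th basis vector. Since $z=\sum_jp_jS_j(z)$, this gives $S_i(z)-z\in V_0$ for every $i$. Then each $S_i$ preserves the proper affine subspace $z+V_0$, which must therefore contain $K$. This contradicts the hypothesis. \hfill\qed

\subsection{Proof of Proposition \ref{poincare}}\label{poincareproof}

Assume (\ref{PI}). The measure $\sigma=\sum_i(q_i-p_i)S_i\mu$ has total mass zero, and its density with respect to $\mu$ is bounded in modulus by $|\bp-\bq|/\min_ip_i$. So
\[
\Big|\int\phi\dd\sigma\Big| \ \leq \ \frac{C\,|\bp-\bq|}{\min_ip_i}\,\|\nabla\phi\|_{L^{\rho'}(\mu)}.
\]
The Hahn--Banach theorem gives a velocity of $L^\rho(\mu)$ norm $O(|\bp-\bq|)$, and we apply Lemma \ref{velocity} (3) with $\ba=\bq-\bp$ and $\eps=1$.

Conversely, assume that the quotient is bounded. By Lemma \ref{velocity} (2) with $\ba=\mathbf e_i-\bp$, each $S_i\mu-\mu$ has a velocity in $L^\rho(\mu)$. Let $C_0$ bound their norms. Given $\phi\in C^1(\R^d)$, put $Z_n(\omega)=\int\phi\circ S_{\omega|n}\dd\mu$. With $w=\omega|n$ and $i=\omega_{n+1}$, we have
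\[
|Z_{n+1}-Z_n| \ = \ \Big|\int\phi\circ S_w\dd(S_i\mu-\mu)\Big| \ \leq \ C_0\,\bar c^{\,n}\,\|\nabla\phi\|_{L^{\rho'}(S_w\mu)}.
\]
Raise this to the power $\rho'$ and average over $\omega$, using $\sum_{|w|=n}p_wS_w\mu=\mu$. This gives
\[
\|Z_{n+1}-Z_n\|_{\rho'} \ \leq \ C_0\,\bar c^{\,n}\,\|\nabla\phi\|_{L^{\rho'}(\mu)}.
\]
Since $Z_0=\int\phi\dd\mu$ and $Z_n\to\phi(X)$ uniformly, summing over $n$ proves (\ref{PI}). \hfill\qed

\subsection{Proof of Proposition \ref{example}}\label{exampleproof}

Peres and Solomyak \cite[Corollary 1.4]{PS} proved that, for $p\in[1/3,2/3]$, the measure $\mu_p^c$ is absolutely continuous for almost every $c\in(p^p(1-p)^{1-p},1)$. For $p=1/3$ the threshold is $2^{2/3}/3<0.53$. So fix $c\in[0.54,0.543]$ for which $\mu=\mu_{1/3}^c$ has a density $f$. By Proposition \ref{criterion}, it suffices to show that $1/f$ is not locally integrable on $(0,1)$. We look near points with a unique coding.

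Let $\Sigma\subseteq\{1,2\}^{\mathbb N}$ be the set of sequences with no three equal consecutive letters. We have $X(\omega)=(1-c)\sum_{k\geq1}(\omega_k-1)c^{k-1}$. If $\omega\in\Sigma$ and $\omega_1=1$, then grouping the remaining letters in threes gives
\[
X(\omega) \ \leq \ (1-c)\,\frac{c+c^2}{1-c^3} \ < \ 1-c,
\]
because $c+c^2+c^3<0.998$. Symmetrically, $X(\omega)>c$ if $\omega_1=2$. So the compact set $X(\Sigma)$ lies at a positive distance $2\delta$ from $\{0\}\cup[1-c,c]\cup\{1\}$.

For $\omega\in\Sigma$ let $B_n(\omega)=B(X(\omega),\delta c^n)\subseteq[\delta,1-\delta]$. This interval meets only one of $I_1$ and $I_2$, namely $I_{\omega_1}$. Also $B_n(\omega)=S_{\omega_1}\big(B_{n-1}(\omega_2\omega_3\dots)\big)$ for $n\geq1$. By induction,
\[
\mu(B_n(\omega)) \ \leq \ p_{\omega|n},
\]
and $B_n(\omega)$ lies in $I_{\omega|(n+1)}$ and meets no other cylinder of level $n+1$.

Fix $k$, and let $w$ run over the concatenations of $k$ blocks from $\{12,112,122,1122\}$. The sequence $w1212\dots$ belongs to $\Sigma$, and we put $B_w=B_{|w|}(w1212\dots)$. Each word $w1$ ends with its $k$th occurrence of $21$, so none of these words is a prefix of another. The intervals $B_w$ are therefore pairwise disjoint. By the Cauchy--Schwarz inequality,
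\[
\int_\delta^{1-\delta}\frac{\mathrm dx}{f(x)} \ \geq \ \sum_w\frac{|B_w|^2}{\mu(B_w)} \ \geq \ 4\delta^2\sum_w\frac{c^{2|w|}}{p_w} \ = \ 4\delta^2\big((\alpha+\alpha^2)(\beta+\beta^2)\big)^k,
\]
where $\alpha=3c^2\geq0.8748$ and $\beta=3c^2/2\geq0.4374$. Since
\[
(\alpha+\alpha^2)(\beta+\beta^2) \ > \ 1.64\times0.628 \ > \ 1,
\]
letting $k\to\infty$ shows that the integral is infinite. \hfill\qed

\section{Discussion of hypotheses and open problems}

\noindent\textbf{The exponent:} The value of $\rho$ in Theorem \ref{main} (2) comes from Lemma \ref{covered} and is not explicit. Proposition \ref{example} shows that it must sometimes be less than $2$. We do not know whether a single $\rho>1$ works for all absolutely continuous measures in the family (\ref{family}). By Proposition \ref{criterion}, this asks for a universal local negative moment.

\medskip
\noindent\textbf{More than two maps:} Part (2) of Theorem \ref{main} extends to the measures in Theorem \ref{negative} (2). Indeed, $\sigma=\sum_i(q_i-p_i)S_i\mu$ then has the velocity $-\sigma([0,x])/f(x)$, whose $L^{1+s}(\mu)$ norm is $O(|\bp-\bq|)$. Some connectivity assumption is needed. The maps $x\mapsto(x+t)/4$, $t=0,1,8,9$, with equal weights generate normalised Lebesgue measure on $[0,1]\cup[2,3]$, and the gap forces $W_\rho(\mu_\bp,\mu_\bq)\geq|q_1+q_2-1/2|^{1/\rho}$. We do not know whether (\ref{thin}) can be dropped when the attractor is an interval.

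\medskip
\noindent\textbf{Exceptional directions:} The subspace $L$ in Theorem \ref{higher} cannot always be taken to be trivial. Give equal weights to the six maps $(x,y)\mapsto\big((x+i)/3,(y+j)/3\big)$ with $i\in\{0,1,2\}$ and $j\in\{0,2\}$. The resulting measure is the product of Lebesgue measure and a Cantor measure. Every perturbation of the weights that depends only on $i$ has a bounded horizontal velocity.

\medskip
\noindent\textbf{Rates in higher dimensions:} Theorem \ref{higher} gives no rate of divergence. It is natural to ask whether $\dim_{\mathrm H}\mu_\bp<d$ forces a polynomial rate, as it does in Theorem \ref{power}. Our proof of that theorem uses both the equality of the ratios and the ordering of the line.

\end{document}
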